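# A Sharp Birthday Theorem for Reversible Markov Chains and Balanced Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reinforcement learning agent can make do with a small approximation architecture if it spends its time in few states. In a uniformly random deterministic environment with $S$ states, the birthday paradox guarantees this. Barker and Ras conjectured that the uniform environment is the worst of all *balanced* environments, in which a transition and its reverse are equally likely a priori. In this article we: (a) prove the conjecture exactly, for every $S$ and every starting state; (b) show that every reversible Markov chain repeats a state within expected time $\sqrt{\pi S/2}+3$ from stationarity, and within $(1+o(1))\sqrt{\pi S/2}$ from any state of stationary probability $e^{-o(\sqrt S)}$, the leading constant being optimal; (c) show that in a balanced environment even the longest orbit has $O(\sqrt S)$ states; and (d) deduce that order $\sqrt S$ cells are sufficient, and in the worst case necessary, for unsupervised policy evaluation in balanced environments. No mixing, degree or spectral assumption is made.

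## 1. Introduction

Barker and Ras (2019) proposed adapting a state aggregation architecture using only the record of which states an agent has visited. Such *unsupervised* methods work when the agent is confined to a small part of the state space. Their usefulness therefore depends on which environments confine an agent, and how tightly.

Barker and Ras answered this for environments whose transitions are drawn uniformly at random. There a fixed policy closes a cycle after about $\sqrt{\pi S/2}$ steps. Real environments have geometry, which they modelled by *balanced priors*. On numerical evidence for $S\le 8$, they conjectured (their Appendix A.3) that no balanced prior gives a longer expected path than the uniform one. They also showed that the comparison fails for individual tail probabilities, which rules out the majorisation arguments they had used for other priors.

We prove the conjecture, and show that the principle behind it extends to all reversible Markov chains.

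### 1.1 Article overview

Section 2 describes a simple unsupervised algorithm. Section 3.1 proves the conjecture and identifies the unique maximiser (Theorem 2). Section 3.2 gives sharp tail bounds for symmetric chains and for stationary reversible chains (Theorem 4). Section 3.3 treats reversible chains from an arbitrary start (Theorem 5), which includes simple random walk on every graph. Section 3.4 controls all starting states simultaneously (Theorem 8). Section 3.5 determines the number of cells needed for policy evaluation (Theorem 9). Examples in Section 3.6 mark the limits of these results.

### 1.2 Related works

The closest result is a theorem of Nazarov and Peres, which we know only through the report in Kim et al. (2010). For a reversible chain whose stationary probabilities differ by a factor of at most $A$, it bounds the expected time of the first repeat by $O(\sqrt S+\log A)$. This already gives the correct order of the mean for balanced priors, with an unspecified constant. We obtain the exact maximum for symmetric chains, and the optimal leading constant and limiting tail bound whenever $\log A=o(\sqrt S)$. Kim et al. themselves treat non-reversible chains under mixing assumptions.

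Bencs et al. (2026) and Dozier (2026) prove birthday bounds for non-backtracking walks on graphs of bounded degree. Dozier uses path reversal to convert returns to a later part of a path into self-intersections. Symmetry and time reversal play a related role here.

For uniform random mappings, the longest orbit is known to have order $\sqrt S$ (Flajolet and Odlyzko, 1990). We know of no earlier bound of this order for general symmetric kernels.

We borrow several standard tools. The exponential thresholds in Lemma 3 come from the epidemic construction of Sellke (1983), and also underlie the soft local times of Popov and Teixeira (2015). The algorithm uses least-recently-used replacement, which has appeared in reinforcement learning before (Blundell et al., 2016).

### 1.3 Formal framework

Let $\mathcal S$ be a set of $S\ge3$ states and let $W$ be a stochastic matrix, or *kernel*, on $\mathcal S$. We write $W(y,\mathcal R)=\sum_{z\in\mathcal R}W(y,z)$. The kernel is *reversible* with respect to a strictly positive probability vector $\psi$ if $\psi(y)W(y,z)=\psi(z)W(z,y)$ for all $y,z$. Irreducibility is never assumed. The letter $C$ denotes a universal constant that may change between occurrences.

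An environment is drawn by giving each state-action pair $(y,a)$ an independent successor with law $W(y,\cdot)$. This prior is *balanced* if $W$ is symmetric and $W(y,y)\ge1/S$ for all $y$. It is *uniform* if $W\equiv1/S$.

Fix a deterministic policy, independently of the environment. It induces a random mapping $f:\mathcal S\to\mathcal S$ whose values $f(y)\sim W(y,\cdot)$ are independent. Define the *orbit* of $x$, its length, and the longest length by
$$\mathcal O(x)=\{x,f(x),f^2(x),\dots\},\qquad L(x)=|\mathcal O(x)|,\qquad \Lambda=\max_xL(x).$$

Let $s_1,s_2,\dots$ be a Markov chain with kernel $W$ and natural filtration $(\mathcal F_t)$. Put $\mathcal R_t=\{s_1,\dots,s_t\}$ and
$$L=\max\{t:s_1,\dots,s_t\text{ are distinct}\}.$$
Subscripts on $\Pr$ and $\mathrm E$ give the initial state or law. Revealing $f$ along an orbit shows that $L(x)$ has the law of $L$ under $\Pr_x$.

### 1.4 Scoring function

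Let $r:\mathcal S\to[-1,1]$ be the reward under the fixed policy and let $\gamma\in[0,1)$. The value function is $V(y)=\sum_{t\ge0}\gamma^tr(f^t(y))$.

We allow the agent's actual trajectory $s^{(1)},s^{(2)},\dots$ to be perturbed. Given $f$, $r$ and the past, we require only that $s^{(t+1)}=f(s^{(t)})$ with probability at least $1-\delta$. A perturbation may send the agent anywhere.

Let $\mathcal C_t$ be the cycle in which the orbit of $s^{(t)}$ ends. We score an estimate $\hat V_t$ by
$$\mathrm{MSE}_t=\frac1{|\mathcal C_t|}\sum_{y\in\mathcal C_t}\big(\hat V_t(y)-V(y)\big)^2.$$
This is the visit-weighted error of Barker and Ras for the unperturbed environment, started from the agent's current state. Their own results weight by the long-run frequencies of the perturbed chain. Under a balanced prior those frequencies can be spread over all states. They suggested informally that the agent should then occupy a small set which moves slowly, and $\mathrm{MSE}_t$ measures how well that set is tracked.

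### 1.5 A motivating discussion

If the chain has not yet repeated at time $t$, it does so at the next step with probability $W(s_t,\mathcal R_t)$. For symmetric $W$,
$$W(s_t,\mathcal R_t)=\sum_{i\le t}W(s_i,s_t).$$
The right-hand side is the total probability that has so far been aimed at $s_t$. A total mass of $t$ has been aimed at $S$ states, and the states actually hit tend to be those which received more of it. We should therefore expect a risk of at least $t/S$, the value in the uniform case. This can fail at individual times, but we will show that it holds in a cumulative sense.

## 2. The algorithm

The algorithm uses at most $X\ge2$ cells. The $X-1$ most recently visited distinct states occupy singleton cells. All other states share one cell, whose value is fixed at zero. Initially $\hat V_1=0$.

On observing the transition from $s^{(t)}$ to $s^{(t+1)}$, the algorithm forms $\hat V_{t+1}$ as follows.

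1. Compute $r(s^{(t)})+\gamma\hat V_t(s^{(t+1)})$.
2. If $s^{(t)}$ has no singleton cell, give it one. If necessary, return the least recently visited singleton state to the shared cell.
3. Store the computed number as the value of $s^{(t)}$.

This is SARSA for the fixed policy, with step size one. The partition does not depend on rewards.

## 3. Theoretical analysis

### 3.1 Extremality of the uniform prior

Fix $\alpha\in[0,1)$ and put $p=(1-\alpha)/(S-1)$. Let $U_\alpha$ be the kernel with $\alpha$ on the diagonal and $p$ elsewhere. For integers $t\ge0$ define
$$\sigma_t=(S-t)p,\qquad v_t=\int_0^\infty(1+pu)^{S-t}e^{-u}\,du,$$
$$w_t=v_{t+1}-v_{t+2},\qquad c_t=v_{t+2}-2w_{t+1}.$$
The next lemma is proved in Appendix A.

**Lemma 1.** *The sequences $(w_t)$ and $(c_t)$ are positive and decreasing, and*
$$v_t=1+\sigma_tv_{t+1},\qquad w_t=\sigma_tw_{t+1}+pc_t.$$

In particular $v_1=\sum_{k=0}^{S-1}\sigma_1\cdots\sigma_k$, which is the mean of $L$ under $U_\alpha$.

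**Theorem 2.** *Let $W$ be symmetric, with $W(y,y)\ge\alpha$ for all $y$. Then for every state $x$,*
$$\mathrm E_xL\le v_1,$$
*with equality if and only if $W=U_\alpha$. In particular, taking $\alpha=1/S$, every balanced prior satisfies*
$$\mathrm E\,L(x)\le\sum_{k=0}^{S-1}\prod_{i=1}^k\Big(1-\frac iS\Big),$$
*with equality only for the uniform prior.*

**Proof.** The matrix $B=W-U_\alpha$ is symmetric, has zero row sums and has a non-negative diagonal. For $t\le L$ put
$$Z_t(y)=\sum_{i\le t}B(s_i,y),\qquad a_t=Z_t(s_t),\qquad A_t=\sum_{i\le t}a_i,\qquad b_t=\sum_{y\notin\mathcal R_t}B(s_t,y)Z_t(y).$$
All conditional statements below are made on the event $\{L\ge t\}$. The zero row sums and symmetry give
$$\Pr(L>t\mid\mathcal F_t)=\sum_{y\notin\mathcal R_t}\big(p+B(s_t,y)\big)=\sigma_t-a_t.\tag{1}$$
They also give
$$\sum_{y\notin\mathcal R_t}Z_t(y)=-\sum_{i,j\le t}B(s_i,s_j)=-2A_t+\sum_{i\le t}B(s_i,s_i)\ge-2A_t.$$
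If $s_{t+1}=y\notin\mathcal R_t$, then $a_{t+1}=Z_t(y)+B(y,y)\ge Z_t(y)$. Hence
$$\mathrm E\big[a_{t+1}I_{\{L>t\}}\mid\mathcal F_t\big]\ge\sum_{y\notin\mathcal R_t}\big(p+B(s_t,y)\big)Z_t(y)\ge b_t-2pA_t.\tag{2}$$

Consider the potential
$$\Phi_t=v_t-v_{t+1}a_t+2w_tA_t.$$
By the definition of $c_t$, we have $\Phi_{t+1}=v_{t+1}+2w_{t+1}A_t-c_ta_{t+1}$ and $\Phi_1=v_1-c_0B(x,x)\le v_1$. Equations (1) and (2) and Lemma 1 yield
$$\begin{aligned}
\mathrm E\big[\Phi_{t+1}I_{\{L>t\}}\mid\mathcal F_t\big]&\le(\sigma_t-a_t)(v_{t+1}+2w_{t+1}A_t)-c_t(b_t-2pA_t)\\
&=\Phi_t-1-2w_{t+1}a_tA_t-c_tb_t.
\end{aligned}$$
Multiply by $I_{\{L\ge t\}}$, take expectations and sum over $1\le t\le S$. The potentials telescope, leaving
$$v_1-\mathrm E_xL\ge\mathrm E_x\sum_{t\le L}\big(2w_{t+1}a_tA_t+c_tb_t\big).\tag{3}$$

We claim that the sum in (3) is non-negative on every path. Let real numbers $d_t$ have partial sums $D_t$, with $D_0=0$, and let $\lambda_1\ge\dots\ge\lambda_n\ge0$. Summation by parts gives
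$$2\sum_{t\le n}\lambda_td_tD_t=\sum_{t\le n}\lambda_t(D_t^2-D_{t-1}^2)+\sum_{t\le n}\lambda_td_t^2\ge\sum_{t\le n}\lambda_td_t^2.\tag{4}$$
Apply (4) first with $d_t=a_t$ and $\lambda_t=w_{t+1}$. Next fix a state $y$. The times $t\le L$ with $y\notin\mathcal R_t$ form an initial interval, and on that interval we apply (4) with $d_t=B(s_t,y)$ and $\lambda_t=c_t$. After summing over $y$, (3) becomes
$$v_1-\mathrm E_xL\ge\frac12\,\mathrm E_x\sum_{t\le L}c_t\sum_{y\notin\mathcal R_t}B(s_t,y)^2\ge0.$$

Suppose that $\mathrm E_xL=v_1$. The term $t=1$ forces $W(x,y)=p>0$ for every $y\ne x$. Every such $y$ is then a possible value of $s_2$, so the term $t=2$ forces the remaining off-diagonal entries of $B$ to vanish. Thus $W=U_\alpha$. ∎

This proves the conjecture (the omitted cases $S\le2$ are immediate). The value for the uniform prior is the classical birthday mean, $\sqrt{\pi S/2}+O(1)$.

### 3.2 Tail bounds

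The next lemma needs no symmetry. Let $y_1,\dots,y_{k+1}$ be any Markov chain on $\mathcal S$, whose step $t$, from $y_t$ to $y_{t+1}$, has kernel $K_t$. Choose matrices with $0\le M_t\le K_t$ entrywise. Given the path, *mark* each step $t$ independently with probability $M_t(y_t,y_{t+1})/K_t(y_t,y_{t+1})$.

Let $N$ be the number of marked steps, and let $\mathcal D$ be the event that $y_1,\dots,y_{k+1}$ are distinct. Put
$$h_t=K_t\big(y_t,\{y_1,\dots,y_t\}\big),\qquad g_t=\sum_{i\ge t:\ \text{step }i\text{ is marked}}M_t(y_t,y_{i+1}).$$
Thus $h_t$ is the mass which step $t$ aims at the past, and $g_t$ is mass which it aims at the future.

**Lemma 3.** *For $\theta>0$ and integers $0\le m\le k\le S-1$,*
$$\mathrm E\Big[I_{\mathcal D}\,I_{\{N\ge m\}}\exp\sum_{t=1}^k(h_t-\theta g_t)\Big]\le\beta_m(\theta):=\prod_{j=1}^m\Big(1+\frac{\theta j}{S-1-m+j}\Big)^{-1}.$$
*Moreover $\beta_m(1)\le e^{-m(m+1)/(2S)}$ and $\beta_m(\theta)\le e^{-\theta m^2/(2S+\theta m)}$.*

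**Proof.** Condition on $y_1$. Take independent mean-one exponential variables $\eta_z$ and $\eta'_{t,z}$, for $z\ne y_1$ and $t\le k$. We build an auxiliary marked path with distinct states, together with durations $\xi_1,\dots,\xi_k$.

At stage $t$, give each unvisited state $z$ the two alarm times
$$\frac{\eta_z-\sum_{i<t}\xi_iM_i(y_i,z)}{M_t(y_t,z)}\qquad\text{and}\qquad\frac{\eta'_{t,z}}{(K_t-M_t)(y_t,z)},$$
where division by zero gives $\infty$. Let $\xi_t$ be the earliest alarm and let $y_{t+1}$ be its state. Mark the step if the alarm is of the first kind. If every alarm is infinite, the construction fails.

By memorylessness, the numerators at stage $t$ are independent mean-one exponentials given the earlier stages. The alarm rates sum to $1-h_t$. So a given marked path with distinct states, together with its durations, has density
$$q\prod_{t=1}^ke^{-\xi_t(1-h_t)},$$
where $q$ is the probability of that marked path under the original chain.

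If step $i$ is marked, then $\eta_{y_{i+1}}=\sum_{t\le i}\xi_tM_t(y_t,y_{i+1})$. Consequently, when the construction succeeds with $N\ge m$,
$$\sum_t\xi_tg_t=\sum_{i\text{ marked}}\eta_{y_{i+1}}\ge\Sigma_m,$$
where $\Sigma_m$ is the sum of the $m$ smallest of the $S-1$ variables $\eta_z$. Integrating $e^{-\theta\sum_t\xi_tg_t}$ against the density gives, for the original chain,
$$\mathrm E\Big[I_{\mathcal D}\,I_{\{N\ge m\}}\prod_{t=1}^k\frac1{1-h_t+\theta g_t}\Big]\le\mathrm E\,e^{-\theta\Sigma_m}.$$
The successive spacings of the ordered $\eta_z$, starting from zero, are independent exponentials with rates $S-1,S-2,\dots$. The $i$th spacing occurs $m-i+1$ times in $\Sigma_m$. Hence $\mathrm Ee^{-\theta\Sigma_m}=\beta_m(\theta)$. The first claim follows because $1/(1+u)\ge e^{-u}$ for $u>-1$.

For the remaining claims let $m\ge1$. The inequality $\ln(1+u)\ge u/(1+u/2)$, valid for $u\ge0$, gives
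$$-\ln\beta_m(\theta)\ge\sum_{j=1}^m\frac{\theta j}{S-1-m+(1+\theta/2)j}.$$
Each denominator is at most $S+\theta m/2$, which proves the bound for general $\theta$. For $\theta=1$, apply Jensen's inequality with weights proportional to $j$. The weighted mean of $j$ is $(2m+1)/3$, so that of the denominator is $S-\frac12$. The sum is therefore at least $m(m+1)/(2S-1)$. ∎

**Theorem 4.** *Let $k\ge1$ be an integer.*

1. *If $W$ is symmetric, then $\Pr_x(L>k)\le e^{-k(k-1)/(2S)}$ for every $x$.*
2. *If $W$ is reversible with respect to $\psi$, then $\Pr_\psi(L>k)\le e^{-(k-1)(k-2)/(2S)}$. Consequently $\mathrm E_\psi L\le\sqrt{\pi S/2}+3$.*

**Proof.** We may assume $k\le S-1$. Use Lemma 3 with $y_t=s_t$, $K_t=W$ and $\theta=1$, so that $\mathcal D=\{L>k\}$.

For part 1, take $M_k=0$ and $M_t=W$ otherwise. Then $N=k-1$. On $\mathcal D$, symmetry gives
$$\sum_tg_t=\sum_{1\le i<j\le k}W(s_i,s_j)\le\sum_th_t.$$
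Hence $\Pr_x(L>k)\le\beta_{k-1}(1)$.

For part 2 we may assume $k\ge2$. Take $M_1=M_k=0$ and $M_t=W$ otherwise. Then $N=k-2$, and on $\mathcal D$,
$$\sum_t(h_t-g_t)\ge\Delta:=\sum_{2\le i<j\le k}\big(W(s_j,s_i)-W(s_i,s_j)\big).$$
Reversing $(s_1,\dots,s_{k+1})$ preserves its law and the event $\mathcal D$, and changes the sign of $\Delta$. Therefore
$$\Pr\nolimits_\psi(\mathcal D)\le\mathrm E_\psi[I_{\mathcal D}\cosh\Delta]=\mathrm E_\psi[I_{\mathcal D}\,e^\Delta]\le\beta_{k-2}(1).$$
Summing the tails gives $\mathrm E_\psi L\le2+\sum_{m\ge0}e^{-m^2/(2S)}\le3+\sqrt{\pi S/2}$. ∎

The uniform kernel attains both tail bounds up to a factor $1+o(1)$ when $k=o(S^{2/3})$. Part 1 also gives $\mathrm E_xL^2=O(S)$, and hence the variance bound on cycle lengths which Barker and Ras sought.

### 3.3 Extension to arbitrary starting states

From a fixed start, the law of the path is not invariant under reversal. We instead apply Lemma 3 to the reversed chain, and mark the steps at which it behaves like the forward chain. Almost all steps turn out to be marked.

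**Theorem 5.** *Let $W$ be reversible with respect to $\psi$, and let $x$ be any state. Put $D=\ln(S/\psi(x))$ and $\Gamma=S^{1/4}\sqrt D+D$. Then for all $u>0$,*
$$\Pr\nolimits_x\big(L>u\sqrt{2S}+C(1+u^2)\Gamma\big)\le(1+S^{-1/3})e^{-u^2}.$$
*Consequently $\mathrm E_xL\le\sqrt{\pi S/2}+C\,\Gamma$.*

**Proof.** Fix integers $1\le m\le k\le S-1$ and let $\varphi_t(y)=\Pr_x(s_t=y)/\psi(y)$. The reversed path $s_{k+1},\dots,s_1$ is a Markov chain. By reversibility, its transition probabilities are
$$\Pr\nolimits_x(s_t=y\mid s_{t+1}=z)=W(z,y)\,\frac{\varphi_t(y)}{\varphi_{t+1}(z)}.$$
(Rows with $\varphi_{t+1}(z)=0$ are never used.) For each step, take the marking matrix to be the entrywise minimum of this kernel and $W$. The step from $s_{t+1}$ to $s_t$ is then marked with probability $\min(1,\rho_t)$, where
$$\rho_t=\varphi_{t+1}(s_{t+1})/\varphi_t(s_t).$$

*Many marks force a repeat.* Let $H=\sum_{t\le k+1}W(s_t,\mathcal R_t)$. The future of the reversed path is the past of the original one, so $\sum_tg_t\le H$ on $\{L>k\}$. Since $h_t\ge0$, Lemma 3 gives
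$$\mathrm E_x\big[I_{\{L>k,\,N\ge m\}}e^{-\theta H}\big]\le\beta_m(\theta).$$
In the forward direction, $\Pr(L>t\mid\mathcal F_t)\le e^{-W(s_t,\mathcal R_t)}$ on $\{L\ge t\}$. Iterating this gives $\mathrm E_x[I_{\{L>k+1\}}e^H]\le1$. Combining the two bounds by Hölder's inequality, and choosing $\theta=\sqrt{2S/m}$, we obtain
$$\Pr\nolimits_x(L>k+1,\ N\ge m)\le\beta_m(\theta)^{1/(1+\theta)}\le\exp\Big(-\frac{m^2}{(\sqrt{2S}+\sqrt m)^2}\Big).\tag{5}$$

*Few steps are unmarked.* Let $J=k-N$. Take $0<\lambda\le1$ and put $b=e^\lambda-1\le2\lambda$. For all $\rho\ge0$,
$$\sqrt\rho\,\big(1+b(1-\rho)_+\big)\le\frac{1+\rho}2-\frac{(1-\sqrt\rho)^2}2+2b\,|1-\sqrt\rho|\le\frac{1+\rho}2+2b^2.$$
Given the reversed path and its marks up to $s_{t+1}$, the mean of $\rho_t$ is at most $\sum_yW(s_{t+1},y)=1$. So the conditional mean of $\sqrt{\rho_t}\exp(\lambda I_{\{\text{the step is unmarked}\}})$ is at most $1+2b^2\le e^{8\lambda^2}$. The product of the $\rho_t$ telescopes to $\psi(x)\varphi_{k+1}(s_{k+1})$, and therefore
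$$\mathrm E_x\big[e^{\lambda J}\varphi_{k+1}(s_{k+1})^{1/2}\big]\le\psi(x)^{-1/2}e^{8\lambda^2k}.$$
Also $\mathrm E_x[1/\varphi_{k+1}(s_{k+1})]\le\sum_y\psi(y)=1$. Hölder's inequality gives
$$\mathrm E_x\,e^{2\lambda J/3}\le\big(\psi(x)^{-1/2}e^{8\lambda^2k}\big)^{2/3}.$$
For $0<\varepsilon\le\frac12$, Markov's inequality with $\lambda=\varepsilon/8$ now yields
$$\Pr\nolimits_x\big(J>\varepsilon k+4(D+3u^2)/\varepsilon\big)\le S^{-1/3}e^{-u^2}.\tag{6}$$

*Choice of parameters.* Take $\varepsilon=\min(\frac12,\sqrt D\,S^{-1/4})$ and
$$m=\big\lceil u\sqrt{2S}+u^2+u^{3/2}(2S)^{1/4}\big\rceil,\qquad k=\Big\lceil\frac{m+4(D+3u^2)/\varepsilon}{1-\varepsilon}\Big\rceil.$$
The positive solution of $z=u(\sqrt{2S}+\sqrt z)$ satisfies $\sqrt z\le u+u^{1/2}(2S)^{1/4}$, so $z\le m$. Hence the right-hand side of (5) is at most $e^{-u^2}$. By the choice of $k$, the event $N<m$ implies the event in (6). Thus
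$$\Pr\nolimits_x(L>k+1)\le(1+S^{-1/3})e^{-u^2}.$$
This also holds, trivially, if $k\ge S$.

We have $D\ge1$, $S^{1/4}\le\Gamma$, $\varepsilon\sqrt S\le\Gamma$, $D/\varepsilon\le2\Gamma$ and $(1-\varepsilon)^{-1}\le1+2\varepsilon$. These give $k+1\le u\sqrt{2S}+C(1+u^2)\Gamma$, which proves the tail bound. Integrating it gives $\mathrm E_xL\le(1+S^{-1/3})(\sqrt{\pi S/2}+2C\Gamma)$, and the last claim follows. ∎

For simple random walk on a simple graph without isolated vertices, $\psi(x)\ge S^{-2}$. So on every such graph, and from every vertex,
$$\mathrm E_xL\le\sqrt{\pi S/2}+O\big(S^{1/4}\sqrt{\ln S}\big).$$

### 3.4 The longest orbit

A perturbation may place the agent at the worst starting state, so we need to control $\Lambda$. A union bound over Theorem 4 gives only $O(\sqrt{S\ln S})$. We remove the logarithm by chaining. Throughout this subsection $W$ is symmetric.

**Lemma 6.** *The union of the orbits of any $n$ fixed states has expected size at most $3\sqrt{nS}$. This holds for all $S\ge1$.*

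**Proof.** Reveal the orbits in turn, stopping each when it reaches a state already seen. Let $z_1,\dots,z_\nu$ list their union in order of discovery. Put $\mathcal Q_t=\{z_1,\dots,z_t\}$ and $h_t=W(z_t,\mathcal Q_t)$.

Given the past, $f(z_t)$ has law $W(z_t,\cdot)$. The event $f(z_t)\in\mathcal Q_t$ occurs at most once per orbit, so $\mathrm E\sum_{t\le\nu}h_t\le n$. If instead $f(z_t)=y\notin\mathcal Q_t$, then $z_{t+1}=y$, and symmetry gives $h_{t+1}\ge\sum_{i\le t}W(z_i,y)$. Writing $G(y)=\sum_{t\le\nu:\,y\notin\mathcal Q_t}W(z_t,y)$, we get
$$n\ge\mathrm E\sum_{t\le\nu}\sum_{y\notin\mathcal Q_t}W(z_t,y)\sum_{i\le t}W(z_i,y)\ge\frac12\,\mathrm E\sum_yG(y)^2\ge\frac1{2S}\Big(\mathrm E\sum_yG(y)\Big)^2.$$
Since $\sum_yG(y)=\sum_{t\le\nu}(1-h_t)$, it follows that $\mathrm E\nu\le n+\sqrt{2nS}$. This proves the claim for $n\le S$. For $n>S$, use $\nu\le S$. ∎

For $\mathcal R\subseteq\mathcal S$, let $L_{\mathcal R}$ be the largest $t\ge0$ such that $s_1,\dots,s_t$ are distinct and lie outside $\mathcal R$. Put $\tau(\mathcal R)=\max_y\mathrm E_yL_{\mathcal R}$.

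Let $x_1,x_2,\dots$ be independent uniform states, independent of $f$, and let $\mathcal O_n=\bigcup_{i\le n}\mathcal O(x_i)$. Once these $n$ orbits have been revealed, the values of $f$ outside $\mathcal O_n$ retain their original independent laws. So, conditionally, $|\mathcal O(y)\setminus\mathcal O_n|$ has the law of $L_{\mathcal R}$ under $\Pr_y$ with $\mathcal R=\mathcal O_n$.

**Lemma 7.** $\mathrm E\,\tau(\mathcal O_n)\le6\sqrt S\,n^{-1/6}$.

**Proof.** Fix $\mathcal R$ and $\ell>0$, and let $\mathcal B=\{y:\mathrm E_yL_{\mathcal R}>\ell\}$. Let $L'$ be the largest $t\ge0$ such that $s_1,\dots,s_t$ are distinct and lie in $\mathcal B$.

Restrict $W$ to $\mathcal B$ and move the missing mass in each row to the diagonal. The result is a symmetric kernel on $\mathcal B$, for which $L$ has the law of $L'$ from any start in $\mathcal B$. By Lemma 6, $\mathrm E_yL'\le3\sqrt{|\mathcal B|}$ for all $y$.

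At the stopping time $L'+1$, the chain either repeats a state or is outside $\mathcal B$. In the second case, the remaining contribution to $L_{\mathcal R}$ has conditional mean at most $\ell$. Hence
$$\tau(\mathcal R)\le\ell+3\sqrt{|\mathcal B|}\le\ell+3\Big(\frac1\ell\sum_y\mathrm E_yL_{\mathcal R}\Big)^{1/2}.\tag{7}$$

For $\mathcal R=\mathcal O_n$, the sum in (7) has expectation $S\,\mathrm E|\mathcal O_{n+1}\setminus\mathcal O_n|$. These expected increments are non-increasing in $n$. So by Lemma 6 the expectation is at most $S\,\mathrm E|\mathcal O_n|/n\le3S^{3/2}n^{-1/2}$. Apply Jensen's inequality to (7) with $\ell=3\sqrt S\,n^{-1/6}$. ∎

**Theorem 8.** *For every symmetric $W$ and all $u\ge0$,*
$$\Pr\big(\Lambda>u\sqrt S\big)\le Ce^{-u^2/C}.$$
*In particular $\mathrm E\Lambda\le C\sqrt S$.*

**Proof.** Let $\Lambda_n=\max_{y\in\mathcal O_n}L(y)=\max_{i\le n}L(x_i)$. This increases to $\Lambda$ almost surely. An orbit which enters $\mathcal O_n$ stays there, so
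$$\Lambda_{2n}-\Lambda_n\le\max_{n<i\le2n}|\mathcal O(x_i)\setminus\mathcal O_n|.\tag{8}$$

Let $n=2^l$ and condition on the first $n$ orbits, writing $\mathcal R=\mathcal O_n$. If $\mathcal R=\mathcal S$, the maximum in (8) is zero. Otherwise $\tau(\mathcal R)\ge1$, and we put $j=\lceil2\tau(\mathcal R)\rceil\le3\tau(\mathcal R)$. Markov's inequality gives $\Pr_y(L_{\mathcal R}\ge j)\le\frac12$ for all $y$. Applying this to consecutive blocks of $j$ states gives $\Pr_y(L_{\mathcal R}\ge qj)\le2^{-q}$ for integers $q\ge0$. The conditional mean of the maximum in (8) is thus at most
$$j\sum_{q\ge0}\min(1,2^{l-q})\le3(l+2)\,\tau(\mathcal R).$$
By Lemma 7, $\mathrm E(\Lambda_{2n}-\Lambda_n)\le18(l+2)2^{-l/6}\sqrt S$. Summing over successive doublings shows that, for every power of two $n$,
$$\mathrm E(\Lambda-\Lambda_n)\le C\sqrt S\,n^{-1/7}.$$

Now let $u\ge6$. Theorem 4 gives $\Pr(L(x)>(u-1)\sqrt S)\le e^{-(u-3)^2/2}\le e^{-u^2/8}$ for every $x$. Therefore
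$$\Pr\big(\Lambda>u\sqrt S\big)\le\Pr\big(\Lambda_n>(u-1)\sqrt S\big)+\Pr\big(\Lambda-\Lambda_n>\sqrt S\big)\le ne^{-u^2/8}+Cn^{-1/7}.$$
Choose $n$ to be the power of two in $[e^{u^2/16},2e^{u^2/16})$. The range $u<6$ is covered by enlarging $C$. ∎

### 3.5 Value function error given a fixed policy

Call a method *unsupervised with $X$ basis functions* if each $\hat V_t$ lies in a linear space of dimension at most $X$ which is chosen without reference to rewards. The space may depend on $t$, on the trajectory, on independent randomness and even on all of $f$.

**Theorem 9.**

1. *For every symmetric $W$, every reward function and every $T\ge1$, the algorithm of Section 2 satisfies*
$$\frac1T\sum_{t=1}^T\mathrm E\,\mathrm{MSE}_t\le\frac{C\sqrt S}{(1-\gamma)^3}\Big(\delta+\frac1T\Big)+\frac{C}{(1-\gamma)^2}\,e^{-X^2/(CS)}.$$
2. *Take the uniform prior, $\delta=0$ and a fixed starting state. Let the rewards be independent uniform signs, independent of $f$. Then every unsupervised method with $X$ basis functions has, for all $t$,*
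$$\mathrm E\,\mathrm{MSE}_t\ge\frac18\Big(1-\frac{6X}{\sqrt S}\Big).$$

**Proof.** For part 1, induction gives $|\hat V_t|\le1/(1-\gamma)$, so $|\hat V_t-V|\le2/(1-\gamma)$ always. By Theorem 8, the event $\Lambda>X-1$ contributes at most the second term.

Suppose that $\Lambda\le X-1$. Divide $\{1,\dots,T\}$ into maximal runs along which the agent follows $f$. Given $f$, the expected number of runs is at most $1+\delta T$. Within a run, $\mathcal C_t$ is a fixed cycle $\mathcal C$. After $\Lambda$ steps of the run, every state of $\mathcal C$ holds a singleton cell, and it keeps that cell until the run ends.

From then on let $e_t=\max_{y\in\mathcal C}|\hat V_t(y)-V(y)|$. Since $V(y)=r(y)+\gamma V(f(y))$, each update within the run leaves an error of at most $\gamma e_t$ at the updated state. So $e_t$ does not increase, and it contracts by a factor $\gamma$ every $\Lambda$ steps. The sum of $\mathrm{MSE}_t$ over the run is therefore at most
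$$\frac4{(1-\gamma)^2}\Big(\Lambda+\frac\Lambda{1-\gamma^2}\Big)\le\frac{8\Lambda}{(1-\gamma)^3}.$$
Part 1 follows from $\mathrm E\Lambda\le C\sqrt S$.

For part 2, the cycle $\mathcal C$ does not depend on $t$. Condition on $f$ and on the linear space used at time $t$. On $\mathcal C$ we have $V=(\mathrm{Id}-\gamma\Pi)^{-1}r$ for a permutation matrix $\Pi$. So the covariance matrix of $V$ on $\mathcal C$ has all eigenvalues at least $(1+\gamma)^{-2}\ge\frac14$.

Restrict the linear space to $\mathcal C$. Its orthogonal complement has dimension at least $|\mathcal C|-X$, and projecting $V$ onto that complement gives
$$\mathrm E\,\mathrm{MSE}_t\ge\tfrac14\,\mathrm E\big(1-X/|\mathcal C|\big)_+\ge\tfrac18\Pr(|\mathcal C|\ge2X).$$
Finally, Lemma 6 gives $\Pr(|\mathcal C|=j)=\frac1S\sum_{k\ge j}\Pr(L\ge k)\le3/\sqrt S$ for every $j$. ∎

Thus, for fixed $\gamma$ and a fixed small target error, $\Theta(\sqrt S)$ cells is the worst-case requirement over balanced priors. Perturbations at a rate of order $S^{-1/2}$ can be tolerated. The corresponding guarantee of Barker and Ras, under their weighting, concerns the uniform prior. It uses order $\sqrt S\ln^2S$ cells (they note that one logarithm can be removed) and an unquantified small $\delta$.

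### 3.6 Some specific examples

**Example 1 (regular graphs).** In a $d$-regular simple graph on $S$ vertices, with $d\ge1$, let $n_k(x)$ count the self-avoiding walks of $k$ steps from $x$. Theorem 2 with $\alpha=0$ says that $\sum_kn_k(x)d^{-k}$ is uniquely maximised, over all degrees and all such graphs, by the complete graph.

**Example 2 (the far tail).** Simple random walk on a cycle has $\Pr_x(L=S)=2^{2-S}$, whereas the complete graph gives $e^{-S+o(S)}$. This is essentially the obstruction noted by Barker and Ras. The proof of Theorem 4 shows that every symmetric kernel satisfies
$$\Pr\nolimits_x(L=S)\le\beta_{S-2}(1)=2^{S-1}\Big/\binom{2S-2}{S-1}=O\big(\sqrt S\,2^{-S}\big).$$
So the same bound which matches the complete graph in the birthday range matches the cycle at the far end, up to a factor $O(\sqrt S)$.

**Example 3 (flow).** A directed cycle has $L=S$, so reversibility cannot be dropped. Some dependence on $\psi(x)$ is also needed. Give the edge $\{i,i+1\}$ of a path the weight $S^i$, and start the weighted walk at state $1$. Each step moves forward with probability at least $S/(S+1)$ until the end is reached, so $\mathrm E_1L\ge S/e$. Here $D=\Theta(S\ln S)$. The additive term $D$ in Theorem 5 is therefore optimal up to a factor $O(\ln D)$.

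### 3.7 Summary of theoretical results

| Result | Kernel and start | Conclusion | Requires |
|---|---|---|---|
| Theorem 2 | Symmetric, any start | Exact and unique maximiser of $\mathrm EL$ | Lemma 1 |
| Theorem 4 | Symmetric from any start, or reversible and stationary | Sharp birthday tail | Lemma 3 |
| Theorem 5 | Reversible, any start | Optimal constant $\sqrt{\pi/2}$ when $D=o(\sqrt S)$ | Lemma 3 |
| Theorem 8 | Symmetric, all starts at once | Longest orbit is $O(\sqrt S)$ | Theorem 4, Lemmas 6 and 7 |
| Theorem 9 | Symmetric, arbitrary perturbations | $\Theta(\sqrt S)$ cells in the worst case | Theorem 8, Lemma 6 |

## 4. Conclusion

The square-root confinement of an agent in a uniformly random environment follows from symmetry alone. Among balanced priors, the uniform one has exactly the longest expected orbit. Among all stationary reversible chains, it is extremal up to an additive constant.

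Two questions remain open. We have not shown that the complete graph is the exact maximiser among stationary reversible chains with non-uniform $\psi$. Our results also concern a policy fixed independently of the transitions, and it is natural to ask which learned policies are confined in the same way under a general balanced prior.

## Appendix A. Proof of Lemma 1

Integration by parts gives $v_t=1+\sigma_tv_{t+1}$ for every $t\ge0$, including $t\ge S$. Since $c_t=2v_{t+3}-v_{t+2}$, it follows that
$$w_t=(\sigma_t-p)v_{t+2}-(\sigma_t-2p)v_{t+3}=\sigma_tw_{t+1}+pc_t.$$
The representation $w_t=\int_0^\infty pu\,(1+pu)^{S-t-2}e^{-u}\,du$ shows that $w_t$ is positive and decreasing.

Fix $t\ge0$ and put $m=S-t-4$, which may be negative. Then
$$c_t-c_{t+1}=\int_0^\infty pu\,(1-pu)(1+pu)^me^{-u}\,du.$$
Let $Y=pu$, where $u>0$ has density proportional to $u(1+pu)^me^{-u}$. The integral above has the sign of $1-\mathrm EY$.

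The derivative of $u^2(1+pu)^{m+1}e^{-u}$ integrates to zero over $(0,\infty)$. Expanding it gives
$$\mathrm EY^2+\big(1-(m+3)p\big)\,\mathrm EY=2p.$$
Here $(m+3)p\le(S-1)p\le1$, and $2p\le1$ because $S\ge3$. Therefore $(\mathrm EY)^2<\mathrm EY^2\le1$, and so $c_t>c_{t+1}$. Finally, $c_t\to0$ by dominated convergence, so every $c_t$ is positive. ∎
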